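# An Invariant Cone and Global State Feedback for Linear-Quadratic Stackelberg Games of BSDEs with Bounded Random Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study an open-loop linear-quadratic (LQ) Stackelberg game of backward stochastic differential equations (BSDEs) with any finite number of hierarchically ordered players. The coefficients are bounded and random, the filtration may be larger than the Brownian one, and the controls are unconstrained. All weights are nonnegative definite, and each player's weight on his own control is uniformly positive. The state feedback requires a backward and a forward Riccati equation at every level, and both are indefinite above the first level. We exhibit a convex cone, described by matrix inequalities, which contains the solutions of both. The backward equations have exactly one solution lying uniformly in this cone. The forward equations are solvable path by path on the whole horizon, with a deterministic bound. The unique equilibrium is therefore a feedback of the augmented backward state, with bounded gains. This removes the solvability hypothesis from the main theorem of Zheng and Shi and answers their question on random coefficients. Examples show that uniform convexity cannot replace the sign conditions, and that the literal extension of the deterministic forward equation can explode. A consumption problem in a random market illustrates the results.

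## 1 Introduction

In a Stackelberg game the players commit one after another, each anticipating the replies of those who come later. The notion is due to von Stackelberg [1]. Simaan and Cruz [2] treated deterministic LQ differential games of this kind, and Bagchi and Başar [3] stochastic ones. Yong [4] allowed random coefficients and a controlled diffusion, and obtained a feedback representation conditional on the solvability of a stochastic Riccati equation. Bensoussan et al. [5] solved such an equation, under additional assumptions, when the diffusion contains no control. Li and Yu [6] found the equilibrium of a multilevel game through forward-backward stochastic differential equations (FBSDEs) with a self-similar domination-monotonicity structure. Yang et al. [7] recently characterized the solution of a mean-field game with random coefficients without using Riccati equations. In all these works the state runs forward in time.

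A BSDE prescribes the terminal value of the state instead; see Pardoux and Peng [8] and El Karoui et al. [9]. Lim and Zhou [10] solved the backward LQ control problem with deterministic coefficients by two Riccati equations. The first has a terminal condition and decouples the Hamiltonian system. The second has an initial condition and turns the control into a feedback of the state. We call them the *backward* and the *forward* equation. For one player and random coefficients, Sun and Wang [11] constructed a solution of the backward equation when the weight on the martingale integrand is uniformly positive, leaving uniqueness open. Hu et al. [12] studied LQ control of coupled FBSDEs with deterministic coefficients.

Zheng and Shi [13] carried the scheme of [10] over to a two-player Stackelberg game with deterministic coefficients. Their main result, Theorem 4.4, gives the leader's state feedback *provided that* the leader's two Riccati equations are solvable. They verify this hypothesis only for constant coefficients, $C=0$, and under determinant conditions. They pose the case of random coefficients as an open problem. Feng et al. [14] considered a backward Stackelberg game with random coefficients and terminal constraints. They solve the associated Riccati equations in special cases and describe the general case as open.

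We prove the following under the boundedness and sign assumptions (L1)–(L2) of Section 2, for unconstrained controls and any number of players.

1. There is a cone of indefinite operators which, like the cone of nonnegative ones, is stable under sums, congruences and the operation $(M,N)\mapsto(I+MN)^{-1}M$ (Lemma 3.1).
2. The backward stochastic Riccati equations have a unique solution lying uniformly in this cone (Theorem 4.2). Thus a pointwise algebraic condition selects the solution.
3. The forward Riccati equations stay in the cone and do not explode (Theorem 4.3). This is not a consequence of the solvability of the game, since it can fail for uniformly convex games with indefinite weights (Example 4.1).
4. The equilibrium has a state feedback representation with bounded gains (Theorem 4.4). In the setting of [13], all four Riccati equations are always solvable, after a correction of three coefficient blocks (Corollary 4.1).

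Several ingredients are borrowed. The operation in item 1 is a form of the parallel sum of Anderson and Duffin [15]. The doubling of variables, and the a priori estimate in the first half of Lemma 3.1, follow the domination-monotonicity idea of [6]. What we add is a condition that is inherited by the solution operators. Constructing a Riccati solution by inverting a stochastic flow is the method of Tang [16]; see also Sun et al. [17]. Lemma 3.2 is a matrix version of the scalar fact that a reverse Hölder inequality implies a BMO bound [18, 19]; for related matrix results see Jackson [20].

Section 2 sets up the game. Section 3 introduces the cone and treats general Hamiltonian systems with coefficients in it. Section 4 solves the LQ game, Section 5 gives the financial application, and Section 6 concludes.

## 2 Problem Formulation

Fix $T>0$ and a filtered probability space satisfying the usual conditions, with $\mathcal F_0$ trivial. Let $W$ be a $d$-dimensional Brownian motion for this filtration. It need not generate the filtration. We write $\mathbb E_\tau=\mathbb E[\,\cdot\,|\mathcal F_\tau]$, $|\cdot|$ for Euclidean and Hilbert norms, and $\|\cdot\|$ for operator norms. Stopping times take values in $[0,T]$. We use the following spaces.

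- $L^2_{\mathcal F}$: progressive processes with $\mathbb E\int_0^T|z|^2dt<\infty$.
- $\mathcal D^2$: adapted càdlàg processes with $\mathbb E\sup_t|y(t)|^2<\infty$.
- $\mathcal M^\perp$: local martingales $m$, null at the initial time, with $[m,W]=0$.
- bmo: progressive processes with $\|z\|_{\rm bmo}^2=\sup_\tau\big\|\mathbb E_\tau\int_\tau^T|z|^2dt\big\|_\infty<\infty$.

There are $L\ge1$ players. Player $\ell$ chooses any $\mathbb R^{k_\ell}$-valued $u_\ell\in L^2_{\mathcal F}$. The state equation is

$$
-dy=\Big[Ay+Cz+\sum_{\ell=1}^LB_\ell u_\ell\Big]dt-z\,dW-dm,\qquad y(T)=\xi\in L^2(\mathcal F_T;\mathbb R^n).\tag{2.1}
$$

Here $z=(z_1,\dots,z_d)\in\mathbb R^{n\times d}$ and $Cz=\sum_jC_jz_j$, so that $C^\top x=(C_1^\top x,\dots,C_d^\top x)$. The term $m\in\mathcal M^\perp$ vanishes if $W$ generates the filtration. Player $\ell$ minimizes

$$
J_\ell=\frac12\mathbb E\Big\{\int_0^T\Big[\langle Q_\ell y,y\rangle+\langle S_\ell z,z\rangle+\langle R_\ell u_\ell,u_\ell\rangle+\sum_{i<\ell}\langle R_{\ell i}u_i,u_i\rangle\Big]dt+\langle G_\ell y(0),y(0)\rangle\Big\},\tag{2.2}
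$$

where $S_\ell(t)$ is a linear operator on $\mathbb R^{n\times d}$ and $G_\ell$ is a constant matrix. We assume:

**(L1)** $A,C_j,B_\ell,Q_\ell,S_\ell,R_\ell,R_{\ell i}$ are bounded and progressive.

**(L2)** $Q_\ell,S_\ell,R_{\ell i},G_\ell$ are symmetric and nonnegative, and $R_\ell$ is symmetric with $R_\ell\ge\delta I$ for some $\delta>0$.

**Definition 2.1.** Player 1, the follower, responds to $(u_2,\dots,u_L)$ by the unique minimizer of $J_1$. Inductively, player $\ell$ responds to $(u_{\ell+1},\dots,u_L)$ by the unique minimizer of $J_\ell$, in which $u_1,\dots,u_{\ell-1}$ are replaced by the responses already defined. If all these responses exist, the resulting $(\bar u_1,\dots,\bar u_L)$ is the *Stackelberg equilibrium*.

The LQ game of [13] is the case $L=2$, $d=1$, $R_{21}=0$, with deterministic coefficients and the Brownian filtration. Its solution there also uses unconstrained controls and bounded $R_\ell^{-1}$.

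We use two standard facts.

**(F1)** For square integrable $f$ and $\zeta$, the BSDE $-dy=(Ay+Cz+f)dt-z\,dW-dm$, $y(T)=\zeta$, has a unique solution in $\mathcal D^2\times L^2_{\mathcal F}\times(\mathcal M^\perp\cap\mathcal D^2)$. Its norm is bounded by a constant times the norms of the data [9, Section 5]. The same holds for linear SDEs with bounded coefficients. Setting the coefficients to zero outside a stochastic interval gives these results on that interval, with the same constant.

**(F2)** A linear SDE driven by finitely many semimartingales has a unique adapted càdlàg solution [21, Theorem V.7]. This covers drift coefficients that are only pathwise integrable and diffusion coefficients that are only pathwise square integrable.

The letter $c$ denotes nonrandom constants depending only on $T$, $L$, the dimensions and the bounds in the hypotheses.

## 3 The general problem

### 3.1 A cone of indefinite operators

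For a real Hilbert space $\mathcal H$, put $\mathcal H_1=\mathcal H$ and $\mathcal H_\ell=\mathcal H_{\ell-1}\times\mathcal H_{\ell-1}$. Operators defined on $\mathcal H$ act on $\mathcal H_\ell$ componentwise, under the same name. For an operator $M$ on $\mathcal H_{\ell-1}$, define on $\mathcal H_\ell$

$$
M^\circ=\begin{pmatrix}0&M\\M&0\end{pmatrix},\qquad \mathsf J=\begin{pmatrix}-I&0\\0&I\end{pmatrix}.
$$

**Definition 3.1.** A *chain* on $\mathcal H$ is a family $M=(M_1,\dots,M_L)$ with $M_\ell$ bounded and self-adjoint on $\mathcal H_\ell$. It is *admissible of size* $\kappa>0$ if $\|M_\ell\|\le\kappa$ for all $\ell$, $M_1\ge0$, and

$$
\big|\langle(M_\ell-M_{\ell-1}^\circ)v,v\rangle\big|\le\kappa\,\langle\mathsf JM_\ell v,v\rangle,\qquad v\in\mathcal H_\ell,\quad 2\le\ell\le L.\tag{3.1}
$$

If $M_\ell=\begin{pmatrix}-\alpha&\beta^*\\\beta&\gamma\end{pmatrix}$ and $v=(x,q)$, then $\langle\mathsf JM_\ell v,v\rangle=\langle\alpha x,x\rangle+\langle\gamma q,q\rangle$. So (3.1) says that $\alpha,\gamma\ge0$ and that these blocks control $\beta-M_{\ell-1}$. For matrices and fixed $\kappa$, it is a pair of linear matrix inequalities.

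The following rules are immediate from the definition, with control of the sizes.

**(a)** Sums and positive multiples of admissible chains are admissible. Hence these chains form a convex cone.

**(b)** If $M$ is admissible on $\mathcal H$ and $\mathcal T:\mathcal H'\to\mathcal H$ is bounded, then $\mathcal T^*M\mathcal T$ is admissible on $\mathcal H'$.

**(c)** A direct sum of admissible chains is admissible on the direct sum of the spaces.

**(d)** A chain of matrix multiplication operators on an $L^2$ space is admissible of size $\kappa$ if and only if its values are so almost everywhere. For "only if", test with indicators times rational vectors.

**Lemma 3.1.** *Let $M,N$ be admissible chains of size $\kappa$ on $\mathcal H$. Then $I+M_\ell N_\ell$ and $I+N_\ell M_\ell$ have inverses of norm at most $c$, and*

$$
(M\diamond N)_\ell:=(I+M_\ell N_\ell)^{-1}M_\ell=M_\ell(I+N_\ell M_\ell)^{-1}
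$$

*defines an admissible chain of size $c$. Here $c$ depends only on $\kappa$ and $L$.*

*Proof.* We use induction on $\ell$. The operator

$$
\Theta=M_1^{1/2}\big(I+M_1^{1/2}N_1M_1^{1/2}\big)^{-1}M_1^{1/2}
$$

satisfies $0\le\Theta\le M_1$ and $(I+M_1N_1)\Theta=M_1=\Theta(I+N_1M_1)$. Thus $(I+N_1M_1)^{-1}=I-N_1\Theta$, which settles $\ell=1$.

Let $\ell\ge2$. Abbreviate $M=M_\ell$, $M^\circ=M_{\ell-1}^\circ$, $D_M=M-M^\circ$ and $e_M(v)=\langle\mathsf JMv,v\rangle$, and likewise for $N$. The quadratic form $e_M$ satisfies $0\le e_M(v)\le\kappa|v|^2$. Applying (3.1) to $sv\pm s^{-1}v'$ gives

$$
2|\langle D_Mv,v'\rangle|\le\kappa\big(s^2e_M(v)+s^{-2}e_M(v')\big),\qquad s>0.
$$

Optimizing in $s$ and $v'$, we obtain

$$
|D_Mv|^2\le\kappa^3e_M(v),\qquad |D_Nw|^2\le\kappa^3e_N(w).\tag{3.2}
$$

Take $v\in\mathcal H_\ell$ and put $w=Mv$, $h=v+Nw$. Then

$$
e:=\langle\mathsf Jw,h\rangle=e_M(v)+e_N(w).\tag{3.3}
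$$

The operator $I+N^\circ M^\circ$ is block diagonal with both blocks equal to $I+N_{\ell-1}M_{\ell-1}$. By induction its inverse has norm at most $c$. Put $v^\circ=(I+N^\circ M^\circ)^{-1}h$ and $w^\circ=M^\circ v^\circ=(M\diamond N)_{\ell-1}^\circ h$. We have

$$
(I+N^\circ M^\circ)(v-v^\circ)=-D_Nw-N^\circ D_Mv,\qquad w-w^\circ=D_Mv+M^\circ(v-v^\circ).
$$

By (3.2) and (3.3),

$$
|D_Mv|+|D_Nw|+|v-v^\circ|+|w-w^\circ|\le c\sqrt e.\tag{3.4}
$$

Since $e\le\kappa|v||h|$, it follows that $|v|\le c|h|+c\sqrt{|v||h|}$, and so $|v|\le c|h|$. Thus $I+NM$ is bounded below. Exchanging $M$ and $N$, so is its adjoint $I+MN$. Both are therefore invertible, $(M\diamond N)_\ell$ is self-adjoint, and $w=(M\diamond N)_\ell h$ with $h$ arbitrary.

It remains to check (3.1). Using $h=v^\circ+N^\circ w^\circ$ in the first term and $h=v+Nw$ in the second,

$$
\langle w,h\rangle-\langle w^\circ,h\rangle=\langle D_Mv,v^\circ\rangle-\langle D_Nw,w^\circ\rangle .
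$$

By (3.1) and (3.4), the modulus of the right side is at most

$$
|\langle D_Mv,v\rangle|+|\langle D_Nw,w\rangle|+|D_Mv||v-v^\circ|+|D_Nw||w-w^\circ|\le ce .
$$

As $e=\langle\mathsf J(M\diamond N)_\ell h,h\rangle$, this is (3.1) for $M\diamond N$. ∎

### 3.2 Hamiltonian systems with coefficients in the cone

Let $\tau\le\sigma$ be stopping times. Let $\mathbf Q,\mathbf N$ be progressive chains on $\mathbb R^n$, and $\mathbf S$ a progressive chain on $\mathbb R^{n\times d}$. Let $\mathbf G$ and $\mathbf H$ be chains on $\mathbb R^n$ that are $\mathcal F_\tau$- and $\mathcal F_\sigma$-measurable, respectively. Put $n_\ell=2^{\ell-1}n$. For $X,Y\in\mathbb R^{n_\ell}$ and $Z\in\mathbb R^{n_\ell\times d}$, consider on $[\tau,\sigma]$

$$
\left\{\begin{aligned}
dX&=(A^\top X+\mathbf Q_\ell Y)dt+(C^\top X+\mathbf S_\ell Z)dW,\\
-dY&=(AY+CZ-\mathbf N_\ell X+f)dt-Z\,dW-dm,\\
X(\tau)&=\mathbf G_\ell Y(\tau)+h,\qquad Y(\sigma)=-\mathbf H_\ell X(\sigma)+\zeta .
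\end{aligned}\right.\tag{3.5}
$$

A solution means $X,Y\in\mathcal D^2$, $Z\in L^2_{\mathcal F}$ and $m\in\mathcal M^\perp\cap\mathcal D^2$ on $[\tau,\sigma]$.

**Proposition 3.1.** *Let $A,C$ be bounded and progressive, and let the five chains be admissible of size $\kappa$ almost everywhere.*

*(i) For all $h\in L^2(\mathcal F_\tau)$, $\zeta\in L^2(\mathcal F_\sigma)$ and $f\in L^2_{\mathcal F}$, system (3.5) has a unique solution, and*

$$
\mathbb E_\tau\Big[\sup_{[\tau,\sigma]}(|X|^2+|Y|^2)+\int_\tau^\sigma|Z|^2dt\Big]\le c\,\mathbb E_\tau\Big[|h|^2+|\zeta|^2+\int_\tau^\sigma|f|^2dt\Big].\tag{3.6}
$$

*(ii) For $f=0$, $\zeta=0$, the maps $h\mapsto-Y(\tau)$, $\ell=1,\dots,L$, form an admissible chain of size $c$ on $L^2(\mathcal F_\tau;\mathbb R^n)$. For $f=0$, $h=0$, the maps $\zeta\mapsto X(\sigma)$ form one on $L^2(\mathcal F_\sigma;\mathbb R^n)$.*

*The constant $c$ does not depend on $\tau,\sigma$. The proposition includes ordinary differential equations, where $\Omega$ is a point and $d=0$.*

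*Proof.* With all processes restricted to $[\tau,\sigma]$, let

$$
\mathcal H=L^2_{\mathcal F}(\mathbb R^n)\oplus L^2(\mathcal F_\sigma;\mathbb R^n),\qquad
\mathcal K=L^2_{\mathcal F}(\mathbb R^n)\oplus L^2_{\mathcal F}(\mathbb R^{n\times d})\oplus L^2(\mathcal F_\tau;\mathbb R^n).
$$

Let $\mathcal T:\mathcal H\to\mathcal K$ send $(f,\zeta)$ to $(y,z,y(\tau))$, where $(y,z,m)$ solves the BSDE in (F1) with $y(\sigma)=\zeta$. Then $\|\mathcal T\|\le c$. If $dx=(A^\top x+g)dt+(C^\top x+r)dW$ and $x(\tau)=h$, the product rule gives

$$
\mathbb E\Big[\langle x(\sigma),\zeta\rangle+\int_\tau^\sigma\langle x,f\rangle dt\Big]
=\mathbb E\Big[\langle h,y(\tau)\rangle+\int_\tau^\sigma\big(\langle g,y\rangle+\langle r,z\rangle\big)dt\Big].\tag{3.7}
$$

Hence $\mathcal T^*(g,r,h)=(x,x(\sigma))$.

By (c) and (d), the chains $\mathcal N=\mathbf N\oplus\mathbf H$ on $\mathcal H$ and $\mathcal Q=\mathbf Q\oplus\mathbf S\oplus\mathbf G$ on $\mathcal K$ are admissible. By (b), so are $\mathcal N'=\mathcal T\mathcal N\mathcal T^*$ and $\mathcal Q'=\mathcal T^*\mathcal Q\mathcal T$. Put $U=(Y,Z,Y(\tau))$, $V=(X,X(\sigma))$, $a=(f,\zeta)$ and $b=(0,0,h)$. Then (3.5) is equivalent to

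$$
U=\mathcal T(a-\mathcal N_\ell V),\qquad V=\mathcal T^*(\mathcal Q_\ell U+b).
$$

Eliminating one unknown or the other gives

$$
(I+\mathcal N'_\ell\mathcal Q_\ell)U=\mathcal Ta-\mathcal N'_\ell b,\qquad
(I+\mathcal Q'_\ell\mathcal N_\ell)V=\mathcal Q'_\ell a+\mathcal T^*b .
$$

Lemma 3.1 yields existence, uniqueness and $|U|+|V|\le c(|a|+|b|)$. By (F1), (3.6) holds with $\mathbb E$ in place of $\mathbb E_\tau$. Multiplying the data and the solution by the indicator of an arbitrary set in $\mathcal F_\tau$ gives (3.6) itself.

If $a=0$, then $-U=(\mathcal N'\diamond\mathcal Q)_\ell b$. If $b=0$, then $V=(\mathcal Q'\diamond\mathcal N)_\ell a$. Part (ii) follows from Lemma 3.1 and from (b), applied to the embeddings $h\mapsto(0,0,h)$ and $\zeta\mapsto(0,\zeta)$. ∎

The next lemma will show that the flow of (3.5) does not degenerate.

**Lemma 3.2.** *Let $\mathcal X$ be a square matrix process with $\mathcal X(0)=I$ and $d\mathcal X=\alpha\,dt+\sum_j\beta_jdW_j$, where $\alpha,\beta_j\in L^2_{\mathcal F}$. Suppose that, for all vectors $v$ and stopping times $\tau$,*

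$$
|\alpha v|\le\kappa|\mathcal Xv|\ \text{ a.e.},\qquad \mathbb E_\tau\sup_{s\ge\tau}|\mathcal X(s)v|^2\le\kappa|\mathcal X(\tau)v|^2 .
$$

*Then almost surely $\mathcal X(t)$ is invertible for all $t\in[0,T]$, and $\Phi_j=\beta_j\mathcal X^{-1}$ satisfies $\|\Phi_j\|_{\rm bmo}\le c$.*

*Proof.* For large $k$ let $\rho_k=T\wedge\inf\{t:\det\mathcal X(t)\le1/k\text{ or }|\mathcal X(t)|\ge k\}$. Fix $k$ and stop $\mathcal X$ at $\rho_k$, so that $\mathcal X$ and $\mathcal X^{-1}$ are bounded. Put $a=\alpha\mathcal X^{-1}$ and $\Phi_j=\beta_j\mathcal X^{-1}$ up to $\rho_k$, and zero afterwards. Then $\|a\|\le\kappa$. Define

$$
P(t)=\mathcal X(t)^{-\top}\,\mathbb E_t\big[\mathcal X(\rho_k)^\top\mathcal X(\rho_k)\big]\,\mathcal X(t)^{-1}.
$$

The hypothesis gives $P\le\kappa I$. By Itô's formula, $e^{2\kappa t}|\mathcal X(t)v|^2$ is a submartingale, so $P\ge e^{-2\kappa T}I$. Since $\mathcal X^\top P\mathcal X$ is a martingale,

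$$
dP=-\Big[a^\top P+Pa+\sum_j\big(\Phi_j^\top P\Phi_j+\Phi_j^\top P_j+P_j\Phi_j\big)\Big]dt+\sum_jP_jdW_j+d\mu
$$

for some symmetric $P_j$ and $\mu\in\mathcal M^\perp$.

Put $U=P^{-1}$, $V_j=-UP_jU$ and $\Psi_j=\Phi_jU-V_j$. Itô's formula gives

$$
dU=\Big[aU+Ua^\top+\sum_j\Psi_j^\top P\Psi_j\Big]dt+d\mathcal I+\sum_jV_jdW_j-U_-\,d\mu\,U_- .
$$

The process $\mathcal I$ collects the terms $U\,d\mu^c\,U\,d\mu^c\,U$ and $U_-\Delta\mu\,U\Delta\mu\,U_-$, so it is nondecreasing in the matrix order. As $U$ is nonnegative and bounded,

$$
\operatorname{tr}U+|U|^2-\int_0^\cdot\Big[\sum_j\big(e^{-2\kappa T}|\Psi_j|^2+|V_j|^2\big)-c\Big]dt
$$

is a local submartingale. Localization and monotone convergence bound $\Psi_j$ and $V_j$ in bmo. Since $\Phi_j=(\Psi_j+V_j)P$, we get $\|\Phi_j1_{[0,\rho_k]}\|_{\rm bmo}\le c$, uniformly in $k$.

Now define $a$ and $\Phi_j$ on $\bigcup_k[0,\rho_k]$, and set them to zero elsewhere. Then $\|\Phi_j\|_{\rm bmo}\le c$. On every $[0,\rho_k]$,

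$$
\det\mathcal X(t)=\exp\Big\{\int_0^t\Big(\operatorname{tr}a-\frac12\sum_j\operatorname{tr}(\Phi_j^2)\Big)ds+\sum_j\int_0^t\operatorname{tr}\Phi_j\,dW_j\Big\}.
$$

The right side is continuous and positive on all of $[0,T]$, and $\mathcal X$ has bounded paths. Hence, almost surely, $\rho_k=T$ for large $k$ and $\det\mathcal X>0$ on $[0,T]$. ∎

## 4 The linear quadratic problem

### 4.1 Optimization for the follower and the leaders

Write $X^{[j]}$ for the $j$-th $\mathbb R^n$-block of a vector $X$. A hat places an object in the last block, so $\hat\xi=(0,\dots,0,\xi)$ and $\hat Q=\operatorname{diag}(0,\dots,0,Q)$. Put

$$
F_iX=R_i^{-1}B_i^\top X^{[2^{i-1}]},\qquad N_\ell=B_\ell R_\ell^{-1}B_\ell^\top,\qquad
\mathbf R_\ell=\sum_{i<\ell}F_i^\top R_{\ell i}F_i\ \text{ on }\mathbb R^{n_{\ell-1}} .
$$

Let $(\mathbf Q_1,\mathbf S_1,\mathbf G_1,\mathbf N_1)=(Q_1,S_1,G_1,N_1)$, and for $\ell\ge2$ let

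$$
\mathbf Q_\ell=\begin{pmatrix}0&\mathbf Q_{\ell-1}\\\mathbf Q_{\ell-1}&\hat Q_\ell\end{pmatrix},\qquad
\mathbf N_\ell=\begin{pmatrix}-\mathbf R_\ell&\mathbf N_{\ell-1}\\\mathbf N_{\ell-1}&\hat N_\ell\end{pmatrix}.\tag{4.1}
$$

Define $\mathbf S_\ell$ and $\mathbf G_\ell$ in the same way as $\mathbf Q_\ell$. Under (L1)–(L2) these chains are bounded and satisfy (3.1) with constant 1, so they are admissible. By Proposition 3.1, for each $\mathbb R^n$-valued $f\in L^2_{\mathcal F}$ there is a unique solution of

$$
\left\{\begin{aligned}
dX&=(A^\top X+\mathbf Q_\ell Y)dt+(C^\top X+\mathbf S_\ell Z)dW,\\
-dY&=(AY+CZ-\mathbf N_\ell X+\hat f)dt-Z\,dW-dm,\\
X(0)&=\mathbf G_\ell Y(0),\qquad Y(T)=\hat\xi .
\end{aligned}\right.\tag{4.2}
$$

**Theorem 4.1.** *Let (L1)–(L2) hold. Fix $\ell\le L$ and $u_{\ell+1},\dots,u_L$, and put $f=\sum_{i>\ell}B_iu_i$. Then the responses of players $1,\dots,\ell$ exist and are*

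$$
\bar u_i=-F_iX,\qquad i\le\ell,\tag{4.3}
$$

*where $(X,Y,Z)$ solves (4.2). The state $(y,z)$ is the last block of $(Y,Z)$. In particular, the game has a unique Stackelberg equilibrium.*

*Proof.* At each level, the state and the lower responses will be continuous affine functions of $u_\ell$. By (L2), $J_\ell$ is then a strongly convex quadratic functional of $u_\ell$. It suffices to show that its derivative vanishes at $-F_\ell X$.

*The follower.* For $\ell=1$, $(Y,Z)$ is the state under $\bar u_1=-F_1X$. By (3.7), the derivative of $J_1$ in the direction $v$ is $\mathbb E\int_0^T\langle R_1\bar u_1+B_1^\top X,v\rangle dt=0$.

*The leaders.* Assume the theorem at level $\ell-1$, and mark the coefficients of that level with a prime. Split the level-$\ell$ solution into halves, $X=(x,q)$, $Y=(p,Y')$, $Z=(k,Z')$, and put $\bar u_\ell=-F_\ell X$. By (4.1), $(x,Y',Z')$ solves the level-$(\ell-1)$ system with $f+B_\ell\bar u_\ell$ in place of $f$. It therefore describes the lower responses to $\bar u_\ell$.

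Let $(x^v,Y^v,Z^v)$ solve the level-$(\ell-1)$ system with $\xi=0$ and $f=B_\ell v$, and let $(y^v,z^v)$ be the last block of $(Y^v,Z^v)$. Put

$$
\begin{aligned}
I_1&=\langle\mathbf G'p(0),Y^v(0)\rangle+\mathbb E\int_0^T\big(\langle\mathbf Q'p,Y^v\rangle+\langle\mathbf S'k,Z^v\rangle\big)dt,\\
I_2&=\langle G_\ell y(0),y^v(0)\rangle+\mathbb E\int_0^T\big(\langle Q_\ell y,y^v\rangle+\langle S_\ell z,z^v\rangle\big)dt .
\end{aligned}
$$

Applying (3.7) to the pairs $(q,Y^v)$ and $(x^v,p)$ gives

$$
\mathbb E\int_0^T\langle q,\widehat{B_\ell v}-\mathbf N'x^v\rangle dt=I_1+I_2,\qquad
\mathbb E\int_0^T\langle x^v,\mathbf R_\ell x-\mathbf N'q\rangle dt=I_1 .
$$

Subtracting, we find that the derivative of $J_\ell$ in the direction $v$ is

$$
I_2+\mathbb E\int_0^T\big(\langle\mathbf R_\ell x,x^v\rangle+\langle R_\ell\bar u_\ell,v\rangle\big)dt
=\mathbb E\int_0^T\big\langle B_\ell^\top X^{[2^{\ell-1}]}+R_\ell\bar u_\ell,v\big\rangle dt=0 .\qquad∎
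$$

### 4.2 The backward Riccati equations

From now on the level index is omitted where possible. A matrix $\Sigma$ acts on $\mathbb R^{n_\ell\times d}$ by left multiplication. For symmetric $\Lambda_1,\dots,\Lambda_d$ we write $\Lambda X=(\Lambda_1X,\dots,\Lambda_dX)$ and $\Lambda^\top Z=\sum_j\Lambda_jZ_j$. With $K=(I+\Sigma\mathbf S)^{-1}$, consider at each level the Riccati equation

$$
\left\{\begin{aligned}
-d\Sigma&=\big[A\Sigma+\Sigma A^\top-\Sigma\mathbf Q\Sigma+\mathbf N+\Lambda^\top C^\top+(C-\Lambda^\top\mathbf S)K(\Lambda+\Sigma C^\top)\big]dt-\sum_j\Lambda_jdW_j-d\mu,\\
\Sigma(T)&=0,
\end{aligned}\right.\tag{4.4}
$$

and the linear BSDE

$$
-d\phi=\big[(A-\Sigma\mathbf Q)\phi+(C-\Lambda^\top\mathbf S)K\eta-\hat f\,\big]dt-\eta\,dW-d\nu,\qquad\phi(T)=-\hat\xi .\tag{4.5}
$$

We require $\Sigma,\phi$ to be adapted and càdlàg, $\Lambda,\eta$ to be progressive and pathwise square integrable, and $\mu,\nu\in\mathcal M^\perp$.

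A solution of the $L$ equations (4.4) is called *admissible* if, for some nonrandom $\kappa$, the chain $(\Sigma_1(t),\dots,\Sigma_L(t))$ is admissible of size $\kappa$ for all $t$, almost surely. In that case $K$ exists and is bounded, by rule (c) and Lemma 3.1.

The decoupling relations are

$$
Y=-\Sigma X-\phi,\qquad Z=-K\big[(\Lambda+\Sigma C^\top)X+\eta\big].\tag{4.6}
$$

We shall use the following product rule several times. If $X$ satisfies the first equation of (4.2) and $d\Sigma=-\mathsf F\,dt+\sum_j\Lambda_jdW_j+d\mu$, then

$$
d(\Sigma X)=\big[-\mathsf FX+\Sigma(A^\top X+\mathbf QY)+\Lambda^\top(C^\top X+\mathbf SZ)\big]dt+\big[\Lambda X+\Sigma(C^\top X+\mathbf SZ)\big]dW+d\mu\,X .\tag{4.7}
$$

**Lemma 4.1.** *Let (L1)–(L2) hold. Take an admissible solution of (4.4), and a solution of the corresponding equation (4.5) with $\phi\in\mathcal D^2$. Let $t_0\in[0,T]$ and $h\in\mathbb R^{n_\ell}$. Then the solution of the two differential equations in (4.2) on $[t_0,T]$, with $X(t_0)=h$ and $Y(T)=\hat\xi$, satisfies $Y(t_0)=-\Sigma(t_0)h-\phi(t_0)$.*

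*Proof.* Substitute (4.6) into the first equation of (4.2). By (F2), the resulting SDE has a continuous solution $X$ with $X(t_0)=h$. Define $Y,Z$ by (4.6), and $dm=-d\mu\,X-d\nu$. By (4.4), (4.5) and (4.7), the second equation of (4.2) holds and $Y(T)=\hat\xi$. It remains to prove square integrability.

For $k>|h|$ let $\sigma_k=T\wedge\inf\{t\ge t_0:|X(t)|+\int_{t_0}^t|Z|^2ds\ge k\}$. On $[t_0,\sigma_k]$ we have $X,Y\in\mathcal D^2$ and $Z\in L^2_{\mathcal F}$, and hence $m\in\mathcal D^2$. So these processes solve (3.5) there with no initial coupling and with

$$
\mathbf H=\Sigma(\sigma_k),\qquad\zeta=-\phi(\sigma_k).
$$

The size of $\mathbf H$ does not depend on $k$. Thus (3.6) bounds their squared norms by

$$
c\Big(|h|^2+\mathbb E\sup_t|\phi(t)|^2+\mathbb E\int_0^T|f|^2dt\Big),
$$

uniformly in $k$. Almost surely $\sigma_k=T$ for large $k$, so monotone convergence gives square integrability on $[t_0,T]$. The lemma follows from the uniqueness in Proposition 3.1. ∎

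**Theorem 4.2.** *Under (L1)–(L2), the equations (4.4), $\ell=1,\dots,L$, have exactly one admissible solution. Its size and $\|\Lambda\|_{\rm bmo}$ are at most $c$.*

*Proof.* *Uniqueness.* Apply Lemma 4.1 with $\xi=0$, $f=0$ and $\phi=0$. It identifies $\Sigma(t_0)h$ through a system that does not involve $\Sigma$. Then $\Lambda$ and $\mu$ are determined by $\Sigma$.

*Existence.* Solve (3.5) on $[0,T]$ with the chains $\mathbf Q,\mathbf S,\mathbf N$ of (4.1), $f=0$, $X(0)=v$ and $Y(T)=0$. By linearity, $X=\mathcal Xv$ and $Y=\mathcal Yv$ for matrix processes $\mathcal X,\mathcal Y$. Estimate (3.6) on $[\tau,T]$ gives

$$
|\mathcal Y(\tau)v|^2+\mathbb E_\tau\sup_{s\ge\tau}|\mathcal X(s)v|^2\le c|\mathcal X(\tau)v|^2 .
$$

Hence Lemma 3.2 applies. The matrix $\mathcal X$ is invertible, and $C^\top X+\mathbf SZ=\Phi X$, where $\Phi X=(\Phi_1X,\dots,\Phi_dX)$ and $\|\Phi\|_{\rm bmo}\le c$. Put $\Sigma=-\mathcal Y\mathcal X^{-1}$. This process is bounded and càdlàg, and $\Sigma(T)=0$.

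Fix $t$, and let $h=\mathcal X(t)v$ with $v$ bounded and $\mathcal F_t$-measurable. The solution on $[t,T]$ with $X(t)=h$ and $Y(T)=0$ has $Y=\mathcal Yv$, so $-Y(t)=\Sigma(t)h$. Such $h$ are dense in $L^2(\mathcal F_t)$. Therefore the first chain of Proposition 3.1(ii) is multiplication by $(\Sigma_1(t),\dots,\Sigma_L(t))$. By rule (d) and right continuity, this chain of matrices is symmetric and admissible of size $c$ for all $t$, almost surely. In particular, $K$ is bounded.

By Itô's formula, $d\Sigma=-\mathsf F\,dt+\sum_j\Lambda_jdW_j+d\mu$ for some $\mathsf F$, $\Lambda$ and $\mu\in\mathcal M^\perp$. Compare (4.7) with the equation for $-Y=\Sigma X$. The $dW$ terms give $Z=-K(\Lambda+\Sigma C^\top)X$. Since $v$ is arbitrary and $\mathcal X$ is invertible, we obtain $\Phi=C^\top-\mathbf SK(\Lambda+\Sigma C^\top)$. The $dt$ terms then give

$$
\mathsf F=A\Sigma+\Sigma A^\top-\Sigma\mathbf Q\Sigma+\mathbf N+\Lambda^\top\Phi+CK(\Lambda+\Sigma C^\top),
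$$

which is the generator of (4.4).

This formula also shows that $|\mathsf F|\le c(1+|\Lambda|+|\Lambda||\Phi|)$. Consequently

$$
|\Sigma|^2-\int_0^\cdot\big(\tfrac12|\Lambda|^2-c-c|\Phi|^2\big)dt
$$

is a local submartingale. As $\Sigma$ is bounded and $\|\Phi\|_{\rm bmo}\le c$, we conclude that $\|\Lambda\|_{\rm bmo}\le c$. ∎

### 4.3 The forward Riccati equations and the state feedback

Let $\Sigma$ be given by Theorem 4.2. At each level consider

$$
\dot\Gamma=A^\top\Gamma+\Gamma A+\mathbf Q-\Gamma\widetilde{\mathbf N}\Gamma,\qquad\Gamma(0)=\mathbf G,\qquad\text{where }\ \widetilde{\mathbf N}=\mathbf N+CK\Sigma C^\top .\tag{4.8}
$$

For $\ell\ge2$, the matrices $\mathbf Q$, $\mathbf G$ and $\widetilde{\mathbf N}$ are in general indefinite. Moreover, $\widetilde{\mathbf N}$ depends on $\Sigma$, so we need the information that $\Sigma$ lies in the cone.

**Theorem 4.3.** *Under (L1)–(L2), for almost every $\omega$ each equation (4.8) has a unique absolutely continuous solution on $[0,T]$. The solutions are adapted, and $(\Gamma_1(t),\dots,\Gamma_L(t))$ is admissible of nonrandom size $c$ for all $t$. Moreover, $\|(I+\Gamma_\ell\Sigma_\ell)^{-1}\|\le c$.*

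*Proof.* We have $K\Sigma=\Sigma\diamond\mathbf S$. By Theorem 4.2, Lemma 3.1 and rules (a)–(c), $\widetilde{\mathbf N}$ is an admissible chain of size $c$, almost everywhere. Fix $\omega$ such that this, and the bounds and signs in (L1)–(L2), hold for almost every $t$.

The right side of (4.8) is locally Lipschitz in $\Gamma$, so there are unique maximal solutions. Suppose that all $L$ of them exist on $[0,s]$. Given $\zeta\in\mathbb R^{n_\ell}$, solve $-\dot Y=(A-\widetilde{\mathbf N}\Gamma)Y$ with $Y(s)=\zeta$, and put $X=\Gamma Y$. By (4.8),

$$
\dot X=A^\top X+\mathbf QY,\qquad-\dot Y=AY-\widetilde{\mathbf N}X,\qquad X(0)=\mathbf GY(0),\qquad Y(s)=\zeta .
$$

This is the deterministic case of (3.5), with $\widetilde{\mathbf N}$ in place of $\mathbf N$ and $\mathbf H=0$. Also $X(s)=\Gamma(s)\zeta$. By the second assertion of Proposition 3.1(ii), $(\Gamma_1(s),\dots,\Gamma_L(s))$ is admissible, with a size independent of $s$ and $\omega$. Hence none of the solutions explodes.

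Since $\Gamma(t)$ is obtained by Picard iteration from the coefficients on $[0,t]$, it is adapted. The last assertion follows from Lemma 3.1. ∎

We now seek $X$ in the form $\Gamma Y+\psi$. Write $\chi=(I+\Gamma\Sigma_-)^{-1}(\psi_--\Gamma\phi_-)$, and consider the linear SDE

$$
\left\{\begin{aligned}
d\psi&=\big[(A^\top-\Gamma\widetilde{\mathbf N})\psi-\Gamma CK(\eta+\Lambda\chi)+\Gamma\hat f\,\big]dt\\
&\quad+\big[C^\top\chi+(\Gamma-\mathbf S)K\big((\Lambda+\Sigma C^\top)\chi+\eta\big)\big]dW+\Gamma(d\mu\,\chi+d\nu),\\
\psi(0)&=0 .
\end{aligned}\right.\tag{4.9}
$$

The following is our main result.

**Theorem 4.4.** *Let (L1)–(L2) hold, and let $\ell$ and $f$ be as in Theorem 4.1. Then (4.5) has a unique solution with $\phi\in\mathcal D^2$, and this solution has $\eta\in L^2_{\mathcal F}$. Equation (4.9) has a unique solution $\psi$, and $\psi\in\mathcal D^2$. The responses of players $1,\dots,\ell$ are*

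$$
\bar u_i=-F_i\,(\Gamma_\ell Y+\psi),\qquad i\le\ell,\tag{4.10}
$$

*where the augmented state $(Y,Z)$, whose last block is $(y,z)$, is the unique solution of*

$$
-dY=\big[(A-\mathbf N_\ell\Gamma_\ell)Y+CZ-\mathbf N_\ell\psi+\hat f\,\big]dt-Z\,dW-dm,\qquad Y(T)=\hat\xi .\tag{4.11}
$$

*The gains $F_i\Gamma_\ell$ are bounded and do not depend on $\xi$ or $f$. For $\ell=L$, (4.10) is the Stackelberg equilibrium.*

*Proof.* Let $(X,Y,Z,m)$ solve (4.2). Define

$$
\phi=-Y-\Sigma X,\qquad\eta=-Z-\Lambda X-\Sigma(C^\top X+\mathbf SZ),\qquad d\nu=-dm-d\mu\,X .
$$

Then $\phi\in\mathcal D^2$ and (4.6) holds. By (4.4) and (4.7), $(\phi,\eta,\nu)$ solves (4.5).

Let $X^*(t)=\sup_{s\le t}|X(s)|^2$, which is continuous and increasing. Integration by parts and conditioning give

$$
\mathbb E\int_0^T|\Lambda|^2X^*dt=\mathbb E\Big[X^*(0)\int_0^T|\Lambda|^2ds+\int_0^T\Big(\int_t^T|\Lambda|^2ds\Big)dX^*(t)\Big]\le\|\Lambda\|_{\rm bmo}^2\,\mathbb EX^*(T).
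$$

Hence $\eta\in L^2_{\mathcal F}$. Uniqueness for (4.5) follows from Lemma 4.1 with $h=0$.

Next put $\psi=X-\Gamma Y$. Then $\psi\in\mathcal D^2$ and $\psi(0)=0$. By (4.6), $(I+\Gamma\Sigma)X=\psi-\Gamma\phi$. Since $X$ and $\Gamma$ are continuous, $\chi=X$. Also by (4.6),

$$
CZ-\mathbf NX=-\widetilde{\mathbf N}X-CK(\eta+\Lambda X).
$$

Using this and (4.8), the drift of $\psi$ is

$$
A^\top X+\mathbf QY-\dot\Gamma Y+\Gamma(AY+CZ-\mathbf NX+\hat f)=(A^\top-\Gamma\widetilde{\mathbf N})\psi-\Gamma CK(\eta+\Lambda X)+\Gamma\hat f .
$$

Its martingale part is $[C^\top X+(\mathbf S-\Gamma)Z]dW-\Gamma\,dm$. Thus $\psi$ solves (4.9), and it is the only solution by (F2).

Finally, substituting $X=\Gamma Y+\psi$ into (4.3) and (4.2) gives (4.10) and (4.11). Equation (4.11) has bounded coefficients, so its solution is unique by (F1). ∎

The equations can be solved one at a time, in the order

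$$
\boxed{\Sigma\text{ from (4.4)}}\to\boxed{\Gamma\text{ from (4.8)},\ \ \phi\text{ from (4.5)}}\to\boxed{\psi\text{ from (4.9)}}\to\boxed{Y\text{ from (4.11)}}\to\boxed{\bar u\text{ from (4.10)}}
$$

### 4.4 The deterministic two-player game

Take the setting of [13], and write $\mathbf Q,\mathbf S,\mathbf N$ for the level-2 coefficients. For $\ell=1$ and $\Lambda=0$, $\mu=0$, equations (4.4) and (4.8) are the equations for $P_1$ and $P_2$ in [13]. At the leader's level, that paper uses the variable $X-\mathcal PY$, where $\mathcal P=P_2^\circ$. Put

$$
\tilde A=A-\mathbf N\mathcal P,\qquad\tilde Q=\mathbf Q+A^\top\mathcal P+\mathcal PA-\mathcal P\mathbf N\mathcal P-\dot{\mathcal P},\qquad\Theta=\big[I+\Pi_1(\mathbf S-\mathcal P)\big]^{-1}\Pi_1 .
$$

The leader's two Riccati equations then read

$$
\dot\Pi_1+\tilde A\Pi_1+\Pi_1\tilde A^\top-\Pi_1\tilde Q\Pi_1+\mathbf N+(I-\Pi_1\mathcal P)C\Theta C^\top(I-\mathcal P\Pi_1)=0,\qquad\Pi_1(T)=0,\tag{4.12}
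$$

$$
\dot\Pi_2=\tilde A^\top\Pi_2+\Pi_2\tilde A+\tilde Q-\Pi_2\mathbf N\Pi_2-(\mathcal P+\Pi_2)C\Theta C^\top(\mathcal P+\Pi_2),\qquad\Pi_2(0)=\hat G_2 .\tag{4.13}
$$

**Remark 4.1.** In the notation of [13],

$$
\tilde A=\hat A_1-\hat B_2R_2^{-1}\hat B_1^\top,\qquad\tilde Q=\hat F_1-\hat B_1R_2^{-1}\hat B_1^\top,\qquad\mathbf N=\hat B_2R_2^{-1}\hat B_2^\top-\hat F_2,\qquad\mathbf S-\mathcal P=\hat S_1 .
$$

Itô's formula for $X-\mathcal PY$ gives $\hat C_1=\operatorname{diag}(C^\top,C^\top)$ and $\hat D_1=\mathcal PC$. It also gives $P_2C(I+P_1S_1)^{-1}P_1C^\top P_2$ for both off-diagonal blocks of $\hat F_1$. We use these values. In the 2019 arXiv text, one block in each of these three matrices is printed with its factors in an order valid only when they commute, and $\hat C_1$ has $(P_1P_2+I)^{-1}$ in place of $(P_1S_1+I)^{-1}$.

**Corollary 4.1.** *Let $L=2$, $d=1$, $R_{21}=0$, let $W$ generate the filtration, and let the coefficients be deterministic and satisfy (L1)–(L2). Then (4.12) and (4.13) have Lipschitz solutions on $[0,T]$, and the inverse in $\Theta$ is bounded. They are*

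$$
\Pi_1=(I+\Sigma_2\mathcal P)^{-1}\Sigma_2,\qquad\Pi_2=\Gamma_2-\mathcal P .
$$

*Thus the solvability hypothesis of [13, Theorem 4.4], read as in Remark 4.1, always holds.*

*Proof.* For deterministic $h$, the system that determines $\Sigma(t)h$ can be solved in the filtration generated by $W(\cdot)-W(t)$. By uniqueness, $\Sigma(t)$ is deterministic. Hence $\Lambda=0$, $P_1=\Sigma_1$ and $P_2=\Gamma_1\ge0$.

The chain $(P_2,\mathcal P)$ is admissible, so $V=(I+\Sigma_2\mathcal P)^{-1}$ is bounded by Lemma 3.1. For $\Pi_1=V\Sigma_2$ we have

$$
V=I-\Pi_1\mathcal P,\qquad I+\Pi_1(\mathbf S-\mathcal P)=V(I+\Sigma_2\mathbf S),\qquad\dot\Pi_1=V\dot\Sigma_2V^\top-\Pi_1\dot{\mathcal P}\Pi_1 .
$$

The second identity gives the bounded inverse and $\Theta=K\Sigma_2$. Inserting (4.4) in the third gives

$$
\dot\Pi_1+VA\Pi_1+\Pi_1A^\top V^\top-\Pi_1(\mathbf Q-\dot{\mathcal P})\Pi_1+V\mathbf NV^\top+VC\Theta C^\top V^\top=0 .
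$$

Expanding $V=I-\Pi_1\mathcal P$ yields (4.12). Substituting $\Gamma_2=\mathcal P+\Pi_2$ in (4.8) yields (4.13). ∎

### 4.5 Three examples

In these examples $n=d=1$ and $W$ generates the filtration. Coefficients that are not mentioned are zero, except that $R_\ell=1$.

**Example 4.1 (uniform convexity is not enough).** Let $L=2$, $T=3$, $B_1=B_2=G_1=1$ and $G_2=-9/2$. The follower's response is $u_1=-y(0)$, so $y(0)=\frac14\mathbb E\big[\xi+\int_0^3u_2dt\big]$. For $\xi=0$,

$$
2J_2=\mathbb E\int_0^3u_2^2dt-\frac9{32}\Big(\mathbb E\int_0^3u_2dt\Big)^2\ge\frac5{32}\,\mathbb E\int_0^3u_2^2dt .
$$

Both players' problems are therefore uniformly convex, and there is a unique equilibrium for every $\xi$. Equation (4.4) has the solution $\Sigma_2(t)=(3-t)\mathbf N_2$. However, (4.8) gives

$$
\Gamma_2(t)=(\mathbf G_2^{-1}+t\mathbf N_2)^{-1}=\begin{pmatrix}9/2&1+t\\1+t&t\end{pmatrix}^{-1},
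$$

which explodes at $t=1/2$. So does $\Pi_2=\Gamma_2-\mathcal P$.

**Example 4.2 (the literal extension of the forward equation fails).** In [10, 13], the forward equation is found by collecting all multiples of $Y$ in the drift of $X-\Gamma Y$. With random coefficients, this procedure puts $\widetilde{\mathbf N}+CK\Lambda$ in place of $\widetilde{\mathbf N}$ in (4.8). That equation can explode under (L1)–(L2), even for the follower.

Let $L=T=C=1$ and $t_1=1/12$. The function

$$
v(t,x)=e^{-t}\big[2-e^{8t}\sin(4x-8t)\big]
$$

is positive and bounded for $0\le t\le t_1$, and $v_t+\frac12v_{xx}+2v_x+v=0$. Take $B_1=0$ on $[0,t_1)$ and $B_1^2=v(t_1,W(t_1))/(e^{1-t_1}-1)$ on $[t_1,1]$. Equation (4.4) becomes $-d\Sigma=(B_1^2+\Sigma+2\Lambda)dt-\Lambda\,dW$. Its admissible solution is $\Sigma=B_1^2(e^{1-t}-1)$ on $[t_1,1]$, and $(\Sigma,\Lambda)=(v,v_x)(t,W(t))$ on $[0,t_1]$.

For $G_1>0$, the modified forward equation gives

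$$
\frac1{\Gamma(t)}=\frac1{G_1}+\int_0^t(v+v_x)(s,W(s))\,ds,\qquad t\le t_1 .
$$

The integrand is continuous and equals $-2$ at $s=0$, so the integral has a negative minimum almost surely. The probability of explosion therefore tends to 1 as $G_1\to\infty$. This is why the term $\Lambda\chi$ is kept in the drift of (4.9).

**Example 4.3 (signs of the diagonal blocks do not give uniqueness).** Let $L=2$ and $S_1=1$. The admissible solution of (4.4) is zero. Let $\Xi$ be the process $2+\int_0^t(T-s)^{-1}dW(s)$, stopped when it reaches 1. This happens before $T$ almost surely. Then $b=1/\Xi-1$ takes values in $(-1,0]$ and satisfies

$$
db=\frac{\lambda^2}{1+b}\,dt+\lambda\,dW,\qquad b(0)=-\tfrac12,\quad b(T)=0,
$$

with $\lambda$ pathwise square integrable. Hence $\Sigma_1=0$, $\Sigma_2=b\,\mathbf S_2$ is a second bounded symmetric solution of (4.4). Here $I+\Sigma_2\mathbf S_2$ is invertible, with inverse $\Xi I$, and $\langle\mathsf J\Sigma_2v,v\rangle=0$ for all $v$. Condition (3.1) excludes this solution.

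## 5 Application in finance

Let $W$ generate the filtration. A market consists of a bond with interest rate $r$ and $d$ stocks with return vector $b$ and volatility matrix $\sigma$. We assume that $r,b,\sigma,\sigma^{-1}$ are bounded and progressive, and put $\theta=\sigma^{-1}(b-r\mathbf 1)$.

A group of $L$ hierarchically ordered agents must deliver $\xi\in L^2(\mathcal F_T)$ at time $T$. Agent $\ell$ consumes at the rate $c_\ell$, a negative value being a contribution. If $\pi$ is the vector of stock holdings and $z=\pi^\top\sigma$, the common wealth satisfies

$$
-dy=\Big[-ry-z\theta+\sum_\ell c_\ell\Big]dt-z\,dW,\qquad y(T)=\xi .
$$

Agent $\ell$ minimizes

$$
\frac12\mathbb E\Big\{\int_0^T\big[R_\ell c_\ell^2+\langle\Upsilon_\ell\pi,\pi\rangle\big]dt+G_\ell y(0)^2\Big\},
$$

where $R_\ell\ge\delta$ and $\Upsilon_\ell\ge0$ are bounded and progressive, and $G_\ell\ge0$. The matrix $\Upsilon_\ell$ may be singular, so an agent may penalize only some of the positions.

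Assumptions (L1)–(L2) hold with $S_\ell z=z\sigma^{-1}\Upsilon_\ell\sigma^{-\top}$. By Theorem 4.4, the unique equilibrium is

$$
\bar c_\ell=-R_\ell^{-1}(\Gamma_LY+\psi)^{[2^{\ell-1}]},\qquad\ell=1,\dots,L .
$$

By (4.6), the initial reserve $\bar y(0)$ is the last entry of $-(I+\Sigma_L(0)\mathbf G_L)^{-1}\phi(0)$.

If all $\Upsilon_\ell$ vanish, there is a closed form. Let $d\rho=-\rho(r\,dt+\theta^\top dW)$ with $\rho(0)=1$, and put

$$
a_\ell=\mathbb E\int_0^T\frac{\rho^2}{R_\ell}dt,\qquad s_0=1,\qquad s_\ell=\frac{s_{\ell-1}}{1+a_\ell G_\ell s_{\ell-1}^2}.
$$

We claim that, once the first $\ell-1$ agents have responded,

$$
y(0)=s_{\ell-1}\,\mathbb E\Big[\rho(T)\xi+\sum_{i\ge\ell}\int_0^T\rho c_i\,dt\Big].
$$

For $\ell=1$ this is (3.7). Given the claim for $\ell$, the first-order condition of agent $\ell$ is $R_\ell c_\ell+G_\ell s_{\ell-1}y(0)\rho=0$. Substituting it gives the claim for $\ell+1$. Therefore

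$$
\bar y(0)=s_L\,\mathbb E[\rho(T)\xi],\qquad\bar c_\ell(t)=-G_\ell s_{\ell-1}\bar y(0)\,\frac{\rho(t)}{R_\ell(t)} .
$$

## 6 Concluding Remarks

Under the boundedness and sign assumptions (L1)–(L2), the unconstrained LQ Stackelberg game of BSDEs has a state feedback equilibrium on every finite horizon, with random coefficients and any number of levels. The cone of Definition 3.1 plays the part that nonnegative definiteness plays for one player. It makes the Hamiltonian systems well posed, selects the solution of the backward Riccati equations, and prevents the forward ones from exploding.

We have not treated control constraints, unbounded coefficients, or costs on the orthogonal martingale $m$. For indefinite weights, Example 4.1 shows that a criterion for the forward equation must involve more than uniform convexity. We leave the search for such a criterion open.
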